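\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\T{\mathbb{T}}
\renewcommand\d{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Dirichlet-Neumann and Neumann-Neumann Methods for Planar Elliptic Control Problems with Asymmetry Away from the Interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Dirichlet-Neumann (DN) and Neumann-Neumann (NN) methods for the planar Poisson control problem with $H^{-1}$ regularization parameter $\nu$. The two subdomains are simply connected and Lipschitz, and the interface is straight. The mirror image of one subdomain is obtained from the other by cutting off a piece away from the interface. We show that the optimal relaxation parameter of the $k$-th error mode is exponentially close to $\frac12$ for DN and to $\frac14$ for NN, and we find the exponent to leading order, uniformly as $k+\nu^{-1/2}\to\infty$. It is given by a convex variational problem which interpolates between a geodesic distance and an extremal length. We deduce the exact superlinear exponent obtained by using these parameters in turn, and the best convergence factor for a coarse space of given dimension. We end with explicit examples.
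\end{abstract}

\section{Introduction}\label{sec:1}

Let the state $y$ and the control $u$ be related on a bounded domain $\Omega\subset\R^2$ by
\begin{equation}\label{eq:state}
-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
For a target $\hat y\in L^2(\Omega)$ and $\nu>0$, we minimize
\begin{equation}\label{eq:J}
J=\frac12\|y-\hat y\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{H^{-1}(\Omega)},\qquad \|u\|_{H^{-1}(\Omega)}:=\|\nabla y\|_{L^2(\Omega)} .
\end{equation}
With this energy regularization~\cite{NS}, the optimal state $y\in H^1_0(\Omega)$ solves
\begin{equation}\label{eq:opt}
-\Delta y+m^2y=m^2\hat y,\qquad m:=\nu^{-1/2}.
\end{equation}

Gander and Lu~\cite{GL} analyzed the Dirichlet-Neumann (DN)~\cite{BW} and Neumann-Neumann (NN)~\cite{BGLV} methods for~\eqref{eq:opt}. On an interval, one well-chosen relaxation parameter removes the error even if the subdomains are asymmetric. On the unit square cut at $x_1=\alpha<\frac12$, each Fourier mode requires its own parameter. By their formulas, the DN parameter of mode $k$ differs from $\frac12$ by a quantity of order
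\begin{equation}\label{eq:square}
\exp\big(-2\alpha\sqrt{\nu^{-1}+\pi^2k^2}\big).
\end{equation}
We ask what replaces the exponent in~\eqref{eq:square} when the variables cannot be separated.

Earlier work suggests two different answers. For $m=0$ one expects a conformal invariant in place of $\alpha$, as for $n$-widths of analytic functions~\cite{Widom} and in the decay estimates for Neumann-Poincar\'e eigenvalues~\cite{AKM}. For fixed $k$ and $m\to\infty$ one expects a distance, as in Agmon's estimates~\cite{Agmon} and in the enclosure method~\cite{IK}. We know of no result for general shapes that covers the range $k\approx m$, where the modes oscillate on the scale of the boundary layer.

We answer the question in all ranges for a straight interface, when one subdomain $G$ is, up to reflection, the other with a piece cut off away from the interface (Assumption~(A) below). The interface and the cut are joined by two boundary arcs $W_0,W_1$ of $G$. Put $F_c(t):=\int_0^t\sqrt{c^2+s^2}\,\d s$ and, for $\sigma\ge0$,
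\begin{equation}\label{eq:E}
E_m(\sigma):=\frac1\pi\min\Big\{\int_GF_m(|\nabla\psi|):\ \psi\in H^1(G),\ \psi|_{W_0}=0,\ \psi|_{W_1}=\pi\sigma\Big\}.
\end{equation}
We prove that~\eqref{eq:square} becomes $\exp(-(2+o(1))E_m'(k))$ as $m+k\to\infty$. Moreover, $n$ DN iterations with the first $n$ parameters reduce the worst-case error by the factor $\exp(-(2+o(1))E_m(n))$ as $m+n\to\infty$. For NN both exponents are doubled.

The functional in~\eqref{eq:E} was studied by Magnanini and Talenti~\cite{MT} in connection with the complex eikonal equation, and a related WKB method for a Dirac system is given in~\cite{AKMM}. Our contribution is to prove that this functional governs the spectrum of the iterations. The proof needs no WKB expansion and no regularity of the minimizer. We divide by a positive solution and apply the similarity principle for generalized analytic functions, as Kenig, Silvestre and Wang~\cite{KSW} do for Landis' conjecture. We then pass to the limit with the div-curl lemma of Murat and Tartar, see~\cite{Evans1}.

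Section~\ref{sec:2} reduces both methods to an eigenvalue problem on $G$. Section~\ref{sec:3} contains its asymptotic analysis and the convergence results. Section~\ref{sec:4} gives examples and concluding comments.

\section{Decomposition: symmetric vs asymmetric}\label{sec:2}

Let an open straight segment $\Gamma$ cut $\Omega$ into two simply connected Lipschitz domains $\Omega_1,\Omega_2$, and let $\Omega_2^*$ be the mirror image of $\Omega_2$ in the line containing $\Gamma$. We write $a_U(v,\varphi):=\int_U(\nabla v\cdot\nabla\varphi+m^2v\varphi)$, and we use the same letter for a symmetric bilinear form and its quadratic form. For $\lambda\in\Lambda:=H^{1/2}_{00}(\Gamma)$ let
\[
s_U(\lambda):=\min\{a_U(v):\ v\in H^1(U),\ v|_\Gamma=\lambda,\ v|_{\partial U\setminus\Gamma}=0\}.
\]
The forms $s_i:=s_{\Omega_i}$ define the Steklov-Poincar\'e operators $S_i$, and $s_2=s_{\Omega_2^*}$. One iteration with relaxation parameter $\theta$ multiplies the interface error by $I-\theta S_2^{-1}(S_1+S_2)$ for DN, and by $I-\theta(S_1^{-1}+S_2^{-1})(S_1+S_2)$ for NN, see~\cite{QV}.

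We use the norm $\|\lambda\|^2:=s_1(\lambda)+s_2(\lambda)$. If the two Dirichlet subproblems are solved with interface error $\lambda$, the cost of the resulting state exceeds the optimal cost by exactly $\frac\nu2\|\lambda\|^2$. The operator $K:=(S_1+S_2)^{-1}(S_2-S_1)$ is self-adjoint for this norm, and the two iteration operators are
\begin{equation}\label{eq:iter}
I-2\theta(I+K)^{-1}\quad\text{(DN)},\qquad I-4\theta(I-K^2)^{-1}\quad\text{(NN)}.
\end{equation}
For symmetric subdomains $K=0$. The asymmetric decompositions we consider are the following.

\medskip
\noindent\textbf{Assumption (A).} \emph{The domains $\Omega_1,\Omega_2^*$ are $G,G'$ in some order, where $G'$ is cut into two Lipschitz domains $G$ and $H$ by an open arc $\Sigma$ with distinct endpoints on $\partial G'$, and $\overline\Sigma\cap\overline\Gamma=\emptyset$.}
\medskip

Thus $G$ is a quadrilateral with consecutive sides $\Gamma,W_0,\Sigma,W_1$. We call the closed arcs $W_0,W_1$ its walls. With a suitable numbering of the walls, there are a unique $L>0$ and a conformal map $f$ of $R:=(0,L)\times(0,1)$ onto $G$ taking the left, lower, right and upper sides to $\Gamma,W_0,\Sigma,W_1$. The number $L$ is the extremal distance from $\Gamma$ to $\Sigma$. We denote by $\delta>0$ the infimum of the lengths of arcs in $G$ joining $\Gamma$ to $\Sigma$. Unless stated otherwise, constants depend only on the geometry. We also allow $m=0$.

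Let $s_N(\lambda)$ be defined like $s_G(\lambda)$, but with no condition on $\Sigma$. We denote the two minimizers by $v_N$ and $v_G$.

\begin{lemma}\label{lem:comp}
There is a complete system of eigenfunctions of
\begin{equation}\label{eq:tau}
s_N(\lambda,\cdot)=\tanh^2(\tau_k)\,s_G(\lambda,\cdot),\qquad 0<\tau_1\le\tau_2\le\dots\to\infty .
\end{equation}
Under Assumption~(A), $K$ is compact. Its eigenvalues are $r_k$ if $\Omega_1=G'$ and $-r_k$ if $\Omega_1=G$, where $1>r_1\ge r_2\ge\dots>0$ and
\begin{equation}\label{eq:comp}
C^{-1}e^{-2\tau_k}\le r_k\le4e^{-2\tau_k}\qquad\text{for all }k\ge1,\ m\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi:=v_G-v_N$ vanishes on $\partial G\setminus\Sigma$. Hence $a_G(v_N,\varphi)=0$ and
\[
s_G(\lambda)-s_N(\lambda)=a_G(\varphi)=a_G(v_G,\varphi).
\]
If $\varphi=0$, the extension of $v_N$ by zero across $\Sigma$ is a weak solution, so $v_N=0$ by analyticity. Thus $s_G-s_N$ is positive definite. Take a smooth $\chi$ equal to $0$ near $\overline\Gamma$ and to $1$ near $\overline\Sigma$. Since $v_N$ is $a_G$-orthogonal to $\chi v_N$ and $\chi^2v_N$,
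\[
s_G(\lambda)\le a_G\big((1-\chi)v_N\big)=s_N(\lambda)+\int_G|\nabla\chi|^2v_N^2 .
\]
By Rellich's theorem $s_G-s_N$ is compact. As $s_N$ is coercive, this gives~\eqref{eq:tau}.

Restriction and extension by zero show that $s_N\le s_{G'}\le s_G$. Every bi-Lipschitz embedding of a circle in the plane extends to a bi-Lipschitz map of the plane~\cite{Tukia}. Hence there is a bi-Lipschitz map $\Phi$ of $\overline H$ onto $\overline G$ fixing $\Sigma$ pointwise. Extend $v_G$ to $H$ by zero and $\varphi$ by $\varphi\circ\Phi$. Then $\varphi\in H_0^1(G')$ and $a_{G'}(\varphi)\le C_0a_G(\varphi)$, with $C_0$ independent of $m$. Therefore
\[
s_{G'}(\lambda)\le a_{G'}(v_G-\varphi/C_0)\le s_G(\lambda)-a_G(\varphi)/C_0,
\]
and consequently
\[
\frac1{2C_0}\,\frac{s_G-s_N}{s_G}\le\frac{s_G-s_{G'}}{s_G+s_{G'}}\le\frac{s_G-s_N}{s_G}.
\]
The min-max values of the last quotient are $\cosh^{-2}\tau_k$, which proves the remaining claims.
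\end{proof}

By~\eqref{eq:iter}, one iteration multiplies the $k$-th eigenfunction of $K$ by $1-\theta/\theta_k^\star$, where
\begin{equation}\label{eq:theta}
\theta^\star_k=\frac{1\pm r_k}2\quad\text{(DN)},\qquad \theta^\star_k=\frac{1-r_k^2}4\quad\text{(NN)}.
\end{equation}
Here and below, the upper sign applies if $\Omega_1=G'$. It remains to find the size of $\tau_k$, which depends only on $m$ and the quadrilateral $G$.

\section{Convergence analysis}\label{sec:3}

We begin with the function~\eqref{eq:E}. It is convex in $\sigma$ because its integrand is convex in $\nabla\psi$. Let $T_m(\sigma)$ be its right derivative.

\begin{lemma}\label{lem:E}
The function $E_m$ is differentiable for $\sigma>0$, and $T_m(\sigma)$ is jointly continuous for $m\ge0$, $\sigma>0$. For $t>0$ we have
\[
T_{tm}(t\sigma)=tT_m(\sigma),\qquad T_0(\sigma)=\pi L\sigma,\qquad T_m(0)=m\delta .
\]
Both $T_m(\sigma)$ and $E_m(\sigma)/\sigma$ lie between positive constant multiples of $m+\sigma$.
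\end{lemma}

\begin{proof}
If $\psi$ is the minimizer for $\sigma>0$, then $t\mapsto\frac1\pi\int_GF_m(t|\nabla\psi|/\sigma)$ is a differentiable majorant of $E_m$ touching it at $\sigma$. Hence the convex function $E_m$ is differentiable there. The bound $|F_m(t)-F_{m'}(t)|\le|m-m'|t$ shows that $E_m(\sigma)$ is continuous in $m$, and convexity gives the joint continuity of $T$. Homogeneity follows from $F_{tc}(ts)=t^2F_c(s)$. Conformal invariance gives $E_0(\sigma)=\pi L\sigma^2/2$.

Let $\ell$ be the minimum of $\delta$ and the distance to $\Gamma$ measured inside $G$. Then
\begin{equation}\label{eq:ell}
|\nabla\ell|\le1,\qquad \ell|_\Gamma=0,\qquad \ell|_\Sigma=\delta .
\end{equation}
If $\psi_1\in H^1(G)$ has wall values $0$ and $1$, Green's formula gives $\delta=|\int_G\d\ell\wedge\d\psi_1|\le\int_G|\nabla\psi_1|$. This bound is approached by smoothing the indicator function of one side of an almost shortest arc from $\Gamma$ to $\Sigma$. For every such $\psi_1$,
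\[
\max\Big(m\delta\sigma,\frac{\pi L\sigma^2}2\Big)\le E_m(\sigma)\le m\sigma\int_G|\nabla\psi_1|+\frac{\pi\sigma^2}2\int_G|\nabla\psi_1|^2 .
\]
Together with $E_m(\sigma)\le\sigma T_m(\sigma)\le E_m(2\sigma)$, this proves the rest.
\end{proof}

We next interpret $\tau_k$ as a Floquet exponent. Write $z=\xi+i\eta$ for the variable in $R$, identify vectors with complex numbers, and let $p:=|f'|$. A conformal map between bounded simply connected Lipschitz domains has a quasiconformal extension to the plane, so $p\in L^{2+\varepsilon}(R)$ for some $\varepsilon>0$, see~\cite{AIM}. Extend $p$ by even reflections in the sides of $R$. It becomes a function on the torus $\T:=\mathbb C/(2L\Z+2i\Z)$, and the mean of $p^2$ is $|G|/L$. The error equation now reads
\begin{equation}\label{eq:per}
\Delta v=m^2p^2v .
\end{equation}
For some $q\in(1,2)$, its weak solutions belong to $W^{2,q}_{\rm loc}$. They are therefore continuous, with gradient in $L^{q^*}_{\rm loc}$, where $q^*=2q/(2-q)>2q$. Harnack's inequality also holds, since $p^2\in L^q_{\rm loc}$.

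Let $\lambda$ solve~\eqref{eq:tau} with $\tau=\tau_k$. Pull $v_N$ and $v_G$ back to $R$, and extend them across $\xi=L$, the first evenly and the second oddly. Then
\[
v:=\cosh(\tau)\,v_N-\sinh(\tau)\,v_G
\]
solves~\eqref{eq:per} in $Q:=(0,2L)\times(0,1)$. Its traces at $\xi=0$ and $\xi=2L$ are $e^{-\tau}\lambda$ and $e^\tau\lambda$. By~\eqref{eq:tau}, the corresponding weak fluxes $\partial_\xi v$ are
\[
\mp\cosh(\tau)\,s_N(\lambda,\cdot)+\sinh(\tau)\,s_G(\lambda,\cdot)=e^{\mp\tau}\tanh(\tau)\,s_G(\lambda,\cdot).
\]
Since $v$ vanishes for $\eta=0,1$, it extends to a solution of~\eqref{eq:per} in the plane with
\begin{equation}\label{eq:floquet}
v(z+2L)=e^{2\tau}v(z),\qquad v(z+2i)=v(z),\qquad v(\bar z)=-v(z).
\end{equation}
We compare $v$ with a positive Floquet solution. Such solutions are classical~\cite{LP}, and we include the short proof needed for our coefficient.

\begin{lemma}\label{lem:pos}
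Equation~\eqref{eq:per} has exactly one positive solution $v_0$ with $v_0(0)=1$ that is even and $2$-periodic in $\eta$ and satisfies $v_0(z+2L)=e^{2\tau_0}v_0(z)$ for some $\tau_0\ge0$. The field $g:=\nabla\log v_0\in L^2(\T)$ depends continuously on $m\ge0$, and
\begin{equation}\label{eq:g}
\operatorname{div}g+|g|^2=m^2p^2,\qquad \|g\|_{L^2(\T)}=m\|p\|_{L^2(\T)} .
\end{equation}
\end{lemma}

\begin{proof}
Consider the positive solutions $V$ with $V(0)=1$ that are even and $2$-periodic in $\eta$. They form a convex set, which is compact for locally uniform convergence by Harnack's inequality. It is not empty, since it contains a limit of the normalized solutions on $\{|\xi|<n\}$ with constant boundary values. By the Schauder-Tychonoff theorem, $V\mapsto V(\cdot+2L)/V(2L)$ has a fixed point. Replacing $\xi$ by $-\xi$ if necessary, we obtain $v_0$.

Let $\tilde v_0$ be another such solution, say with $\tilde\tau_0\ge\tau_0$. Choose $t\in[\frac12,1]$ with $(2t-1)\tilde\tau_0=\tau_0$, taking $t=1$ if $\tilde\tau_0=\tau_0$. The function $V=\tilde v_0(\xi,\eta)^t\,\tilde v_0(-\xi,\eta)^{1-t}$ satisfies
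\[
\frac{\Delta V}V=m^2p^2-t(1-t)\Big|\nabla\log\frac{\tilde v_0(\xi,\eta)}{\tilde v_0(-\xi,\eta)}\Big|^2 .
\]
So $V/v_0$ is periodic and $\operatorname{div}(v_0^2\nabla(V/v_0))\le0$. By the strong maximum principle $V=v_0$. The last term above must then vanish, which forces $t=1$ and $\tilde v_0=v_0$.

For bounded $m$, the functions $v_0$ are relatively compact in $H^1_{\rm loc}$ and for locally uniform convergence. Uniqueness therefore implies continuity in $m$. The first identity in~\eqref{eq:g} is a direct computation, and the second is its integral over $\T$.
\end{proof}

With $2\partial=\partial_\xi-i\partial_\eta$, define
\[
w:=2v_0\,\partial(v/v_0)=2\partial v-\bar gv\in W^{1,q}_{\rm loc}.
\]
By~\eqref{eq:per} and~\eqref{eq:g},
\begin{equation}\label{eq:vekua}
2\bar\partial w=|g|^2v-2\bar g\,\bar\partial v=-\bar g\,\bar w .
\end{equation}
The next lemma shows that the modulus of $w$ records $\tau_k$, while its argument records $k$.

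\begin{lemma}\label{lem:w}
We have $w=e^{A+iB}$ with real continuous $A,B\in H^1_{\rm loc}$. The functions $A-\tau_k\xi/L$ and $B-B(0)-\pi k\eta$ are periodic, and the latter vanishes for $\eta=0,1$. The fields $X:=\nabla A$ and $Y:=\nabla^\perp B:=(\partial_\eta B,-\partial_\xi B)$ satisfy
\begin{equation}\label{eq:XY}
X-Y=-\bar g\,e^{-2iB}.
\end{equation}
Moreover,
\begin{equation}\label{eq:bounds}
|\tau_k-\pi Lk|\le m\sqrt{L|G|},\qquad \tau_k\ge m\delta .
\end{equation}
\end{lemma}

\begin{proof}
The function $v/v_0$ is nonzero and odd in $\eta$, so $w\not\equiv0$. Let $\beta:=-\bar g\bar w/(2w)$ where $w\ne0$, and $\beta:=0$ elsewhere. The multipliers in~\eqref{eq:floquet} are real, so $\beta\in L^{q^*}(\T)$. Let $\beta_0$ be its mean, and solve $\bar\partial P=\beta-\beta_0$ with $P\in W^{1,q^*}(\T)\subset C(\T)$. By~\eqref{eq:vekua}, $h:=w\exp(-P-\beta_0\bar z)$ is entire. Each period multiplies $h$ by a constant, so $h'/h$ is an elliptic function and its residues sum to zero. Hence $h$ has no zeros. It follows that $w$ is continuous and has a continuous logarithm $A+iB\in H^1_{\rm loc}$, and~\eqref{eq:vekua} becomes~\eqref{eq:XY}.

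The claim on $A$ follows from~\eqref{eq:floquet}. We also have $w(\bar z)=-\overline{w(z)}$, so $B(z)+B(\bar z)=2B(0)$. In particular $B$ is constant on the real axis. As $e^{iB}$ is periodic, we get $B(z+2L)=B(z)$ and $B(z+2i)=B(z)+2\pi j$ for an integer $j$. Thus $B=B(0)+\pi j$ for $\eta=1$. Averaging~\eqref{eq:XY} gives
\begin{equation}\label{eq:j}
\pi j-\frac{\tau_k}L=\frac1{|\T|}\int_\T\bar g\,\frac{\bar w}w .
\end{equation}

We show that $j=k$ by varying $m$. On the eigenspace belonging to $\tau_k$, the real-linear map $\lambda\mapsto w(0)\in i\R$ is injective, because $w$ has no zeros if $\lambda\ne0$. All eigenvalues of~\eqref{eq:tau} are therefore simple, for every $m\ge0$. The forms $s_N,s_G$ are norm-continuous in $m$, so $\tau_k$ and a suitably normalized $v\in H^1_{\rm loc}$ are continuous in $m$. By Lemma~\ref{lem:pos}, $g$ is continuous in $L^2(\T)$, and so $w$ is locally continuous in measure. By~\eqref{eq:j} and dominated convergence, the integer $j$ is continuous in $m$, hence constant. For $m=0$ we have $v_0=1$, and $v$ is a multiple of $e^{k\pi\xi}\sin(k\pi\eta)$, so $j=k$. The first bound in~\eqref{eq:bounds} now follows from~\eqref{eq:j}, \eqref{eq:g} and the Cauchy-Schwarz inequality.

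The second bound is an Agmon estimate. Suppose $\tau_k<m\delta$, and put $\phi:=(\tau_k/\delta)\,\ell\circ f$ on $R$, with $\ell$ from~\eqref{eq:ell}. Extend $\phi$ so that $\phi-\tau_k\xi/L$ is periodic, odd in $\xi$ and even in $\eta$. Then $|\nabla\phi|\le mp$, and $V:=e^{-\phi}v$ is periodic. Integrating the divergence of the periodic field $e^{-2\phi}v\nabla v$ gives
\[
\int_\T\Big(|\nabla V|^2+(m^2p^2-|\nabla\phi|^2)V^2\Big)=0 .
\]
Thus $V$ is constant. Being odd in $\eta$, it vanishes, which is a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
We have $\tau_k/E_m'(k)\to1$ as $m+k\to\infty$, with no restriction on the ratio of $m$ and $k$. Hence, under Assumption~(A), the optimal parameters~\eqref{eq:theta} satisfy
\begin{equation}\label{eq:main}
r_k=\exp\big(-(2+o(1))\,E_m'(k)\big)\qquad\text{as }\nu^{-1/2}+k\to\infty .
\end{equation}
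In particular, $\log(1/r_k)\sim2\delta/\sqrt\nu$ if $k\sqrt\nu\to0$, and $\log(1/r_k)\sim2\pi Lk$ if $k$ and $k\sqrt\nu$ both tend to infinity.
\end{theorem}

\begin{proof}
Take any sequence of pairs $(m,k)$ with $N:=m+k\to\infty$. It suffices to prove the first claim along a subsequence. By~\eqref{eq:bounds} we may assume that
\[
m/N\to\mu,\qquad k/N\to\sigma,\qquad \tau_k/N\to\tau_*,\qquad \mu+\sigma=1 .
\]
Lemma~\ref{lem:E} gives $T_m(k)/N\to T_\mu(\sigma)>0$. For $\sigma=0$ this uses $T_m(k)=mT_1(k/m)$ and the right continuity of $T_1$. We must show that $\tau_*=T_\mu(\sigma)$.

\emph{Step 1: along a subsequence, $g/N\to\gamma$ strongly in $L^2(\T)$, with $|\gamma|=\mu p$.} For $\mu=0$ this follows from~\eqref{eq:g}. Let $\mu>0$, and let $\gamma$ be a weak limit of $g/N$. In each open reflected copy of $R$ the coefficient $p$ is smooth, and $d_N:=N^{-1}\log v_0$ solves
\[
N^{-1}\Delta d_N+|\nabla d_N|^2=(m/N)^2p^2 .
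\]
Harnack's inequality and the interior gradient estimate on discs of radius $1/N$ bound $\nabla d_N$ on compact subsets of this rectangle, uniformly in $N$. Up to additive constants, a subsequence of $d_N$ converges locally uniformly to a locally Lipschitz function $d$ with $\nabla d=\gamma$. A vanishing viscosity limit is a viscosity solution, and so it satisfies $|\nabla d|^2=\mu^2p^2$ wherever it is differentiable~\cite[Section~10.1]{Evans2}. Thus $|\gamma|=\mu p$ almost everywhere. By~\eqref{eq:g} the norms of $g/N$ converge to that of $\gamma$, so the convergence is strong.

\emph{Step 2: weak limits.} The means of $X$ and $Y$ are $\tau_k/L$ and $\pi k$. Their mean-free parts are orthogonal in $L^2(\T)$, so by~\eqref{eq:XY} each has norm at most $\|g\|_{L^2(\T)}$. We may therefore assume that $X/N\rightharpoonup X_*$ and $Y/N\rightharpoonup Y_*$ in $L^2(\T)$. We may also assume that $B$ modulo $\pi$ generates a Young measure~\cite{Evans1}. This is a family of probability measures $\omega_z$ on $\R/\pi\Z$ such that $h(B)\to\int h\,\d\omega_z$ weakly-$*$ in $L^\infty$ for every continuous $\pi$-periodic $h$. With $Z(t):=-\bar\gamma e^{-2it}$, Step~1 and~\eqref{eq:XY} give
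\begin{equation}\label{eq:mean}
X_*-Y_*=\int Z(t)\,\d\omega_z(t).
\end{equation}

Write $\langle\cdot\rangle$ for the mean over $t\in(0,\pi)$, and let $h$ be real, continuous and $\pi$-periodic. A primitive $h_1$ of $h-\langle h\rangle$ is bounded and periodic, and $h(B)Y=\langle h\rangle Y+\nabla^\perp(h_1(B))$. Hence $h(B)Y$ is divergence-free and
\begin{equation}\label{eq:weak}
h(B)Y/N\rightharpoonup\langle h\rangle Y_*\quad\text{in }L^2(\T).
\end{equation}
Since $X$ is curl-free, the div-curl lemma yields $h(B)X\cdot Y/N^2\to\langle h\rangle X_*\cdot Y_*$ in distributions. Next, apply~\eqref{eq:weak} to $h(t)\cos2t$ and $h(t)\sin2t$. By~\eqref{eq:XY} and the strong convergence of $g/N$, we get $h(B)(X-Y)\cdot Y/N^2\to\langle hZ\rangle\cdot Y_*$. Subtracting these two limits gives the limit of $h(B)|Y|^2/N^2$. For $h\ge0$ and $\zeta\in\R^2$, the nonnegative functions $h(B)|Y/N-\zeta|^2$ thus converge in distributions to
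\begin{equation}\label{eq:positive}
\big\langle h\,(X_*-Z-2\zeta)\cdot Y_*\big\rangle+|\zeta|^2\int h\,\d\omega_z\ \ge0 .
\end{equation}
By separability, for almost every $z$ this holds for all such $h$ and $\zeta$ at once.

\emph{Step 3: the relation between $X_*$ and $Y_*$.} Fix such a point $z$, at which~\eqref{eq:mean} also holds, and put $b:=|Y_*|$ and $c:=|\gamma|=\mu p$. If $b=0$, then $|X_*|\le c$ by~\eqref{eq:mean}. If $b>0$, write
\[
X_*=(a_1+ia_2)\frac{Y_*}b,\qquad Z(t)=c\,e^{-2i(t-t_0)}\frac{Y_*}b,\qquad D(t):=a_1-c\cos2(t-t_0).
\]
Let $\rho$ be the density of the absolutely continuous part of $\omega_z$ with respect to $\d t/\pi$. Taking $\zeta=sY_*/b$ in~\eqref{eq:positive}, we find for almost every $t$ that
\[
bD(t)-2bs+\rho(t)s^2\ge0\qquad\text{for all }s\in\R .
\]
Hence $D>0$ and $D\rho\ge b$ almost everywhere. In particular $1/D$ is integrable, which forces $a_1>c$, so that $D>0$ everywhere. The component of~\eqref{eq:mean} along $Y_*$ now gives
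\[
b=\int D\,\d\omega_z\ge\langle D\rho\rangle\ge b .
\]
Therefore $\omega_z$ has no singular part and $\rho=b/D$. Its total mass is $1=\langle b/D\rangle=b/\sqrt{a_1^2-c^2}$. The other component of~\eqref{eq:mean} gives $a_2=-bc\,\langle\sin2(t-t_0)/D\rangle=0$. We have shown that
\begin{equation}\label{eq:law}
X_*=\sqrt{c^2+|Y_*|^2}\,\frac{Y_*}{|Y_*|}\quad\text{if }Y_*\ne0,\qquad |X_*|\le c\quad\text{if }Y_*=0 .
\end{equation}
In both cases, $X_*$ is a subgradient of the convex function $F_{\mu p}(|\cdot|)$ at $Y_*$.

\emph{Step 4: identification of $\tau_*$.} Let $\mathcal A(t)$ be the set of functions in $H^1(Q)$ that are periodic in $\xi$ and equal to $0$ for $\eta=0$ and to $\pi t$ for $\eta=1$. By Lemma~\ref{lem:w}, $Y_*=\nabla^\perp\psi$ with $\psi\in\mathcal A(\sigma)$, and $X_*-\tau_*/L$ is the gradient of a periodic function. Integration by parts gives
\[
\int_QX_*\cdot\nabla^\perp\tilde\psi=2\pi\tau_*t\qquad\text{for all }\tilde\psi\in\mathcal A(t).
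\]
The map $f$ turns the integral defining $E_\mu$ into $\int_RF_{\mu p}(|\nabla\cdot|)$. Restricting to the two halves of $Q$, and conversely reflecting evenly, we see that the minimum of $\int_QF_{\mu p}(|\nabla\tilde\psi|)$ over $\mathcal A(t)$ is $2\pi E_\mu(t)$. For the minimizer $\tilde\psi$, Step~3 gives
\begin{equation}\label{eq:sub}
\begin{aligned}
2\pi E_\mu(t)&\ge\int_QF_{\mu p}(|\nabla\psi|)+\int_QX_*\cdot\nabla^\perp(\tilde\psi-\psi)\\
&\ge2\pi E_\mu(\sigma)+2\pi\tau_*(t-\sigma)\qquad\text{for all }t\ge0 .
\end{aligned}
\end{equation}
If $\sigma>0$, the differentiability of $E_\mu$ gives $\tau_*=T_\mu(\sigma)$. If $\sigma=0$, we obtain $\tau_*\le T_\mu(0)=\mu\delta$, and~\eqref{eq:bounds} gives the reverse inequality. This proves the first claim. The others follow from~\eqref{eq:comp} and Lemma~\ref{lem:E}.
\end{proof}

\begin{remark}
Where $Y_*\ne0$, relation~\eqref{eq:law} is the complex eikonal equation for the limit of $(A+iB)/N$. Where $Y_*=0$, only an inequality remains. This second set can have interior points, as we shall see in Section~\ref{sec:4}.
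\end{remark}

In one dimension there is a single mode, and the iteration terminates. In the plane we remove the modes one at a time. By the \emph{error reduction} after $n$ iterations we mean the norm of the product of the $n$ iteration operators.

\begin{theorem}\label{thm:super}
Under Assumption~(A), use the parameter $\theta_j^\star$ in iteration $j$. As $\nu^{-1/2}+n\to\infty$, the error reduction after $n$ iterations is
\[
\prod_{j=1}^nr_j=e^{-(2+o(1))E_m(n)}\quad\text{for DN},\qquad \prod_{j=1}^nr_j^2=e^{-(4+o(1))E_m(n)}\quad\text{for NN}.
\]
For fixed $\nu$, these are $e^{-\pi Ln^2+O(n)}$ and $e^{-2\pi Ln^2+O(n)}$. Moreover, every choice of $n$ parameters gives an error reduction of at least $e^{-C_\nu n^2}$, where $C_\nu$ depends only on $\nu$ and the geometry.
\end{theorem}

\begin{proof}
The modes $k\le n$ are removed. For $j\le n<k$, the factor $|1-\theta_j^\star/\theta_k^\star|$ equals $(r_j-r_k)/(1\pm r_k)$ for DN and $(r_j^2-r_k^2)/(1-r_k^2)$ for NN. These numbers are at most $r_j$ and $r_j^2$ respectively, and tend to these values as $k\to\infty$. This gives the two products. In view of~\eqref{eq:comp} and $E_m(n)\ge C^{-1}n(m+n)$, their asymptotics follow from
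\begin{equation}\label{eq:sum}
\sum_{j=1}^n\tau_j=E_m(n)+o\big(n(m+n)\big).
\end{equation}
To prove~\eqref{eq:sum}, note that $|\tau_j-T_m(j)|\le\varepsilon(m+j)+C_\varepsilon$ for every $\varepsilon>0$, by Theorem~\ref{thm:main} and~\eqref{eq:bounds}. By monotonicity,
\[
0\le\sum_{j=1}^nT_m(j)-E_m(n)\le T_m(n)-T_m(0).
\]
The right side is $O(m+n)$, which suffices if $n\to\infty$. If $n$ stays bounded, it equals $m(T_1(n/m)-T_1(0))=o(m)$.

Now fix $\nu$. By~\eqref{eq:comp} and~\eqref{eq:bounds}, $\log r_k=-2\pi Lk+O(1)$, which gives the next claim. It also gives an integer $l$ with $r_{k+l}\le r_k/2$ for all $k$. The numbers $x_i:=1/\theta^\star_{il}$, $1\le i\le n+1$, are then bounded independently of $n$, and their mutual distances are at least $r_{(n+1)l}^2/4$. For $P(x):=\prod_{j=1}^n(1-\theta_jx)$, Lagrange interpolation yields
\[
1=P(0)\le\sum_i|P(x_i)|\prod_{j\ne i}\frac{x_j}{|x_j-x_i|}\le e^{C_\nu n^2}\max_i|P(x_i)| .
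\]
Each $P(x_i)$ is an eigenvalue of the product of the iteration operators.
\end{proof}

\begin{remark}
The parameters need not be known. The conjugate gradient method with the DN or NN preconditioner minimizes the norm of the error over all polynomials $P$ of degree at most $n$ with $P(0)=1$. It therefore converges at least as fast as in Theorem~\ref{thm:super}.
\end{remark}

Alternatively, we can keep $\theta$ fixed and add a coarse space, which is a subspace of $\Lambda$. After each iteration, a Galerkin correction removes the orthogonal projection of the error onto it.

\begin{theorem}\label{thm:coarse}
Under Assumption~(A), the smallest convergence factors over all $\theta$ and all coarse spaces of dimension $k-1\ge0$ are
\[
\rho_{\rm DN}=\frac{r_k}{2\pm r_k}=e^{-(2+o(1))E_m'(k)},\qquad \rho_{\rm NN}=\frac{r_k^2}{2-r_k^2}=e^{-(4+o(1))E_m'(k)},
\]
where the asymptotics hold as $\nu^{-1/2}+k\to\infty$.
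\end{theorem}

\begin{proof}
Let $\theta_\infty^\star:=\lim_j\theta_j^\star$, which is $\frac12$ or $\frac14$. Compress $2(I+K)^{-1}$, respectively $4(I-K^2)^{-1}$, to the orthogonal complement of the coarse space. By the min-max principle, the convex hull of its spectrum contains the interval with endpoints $1/\theta_k^\star$ and $1/\theta_\infty^\star$. Equality holds if the coarse space is spanned by the first $k-1$ modes. Equioscillation at the two endpoints gives the factor $|\theta_k^\star-\theta_\infty^\star|/(\theta_k^\star+\theta_\infty^\star)$, and we insert~\eqref{eq:theta} and~\eqref{eq:main}.
\end{proof}

If neither subdomain contains the mirror image of the other, the upper bound of Theorem~\ref{thm:super} still holds.

\begin{theorem}\label{thm:general}
Instead of Assumption~(A), suppose that $\Omega_1$ and $\Omega_2^*$ both contain a simply connected Lipschitz quadrilateral $G$ with sides $\Gamma,W_0,\Sigma,W_1$, and that $W_0\cup W_1\subset\partial\Omega_1\cap\partial\Omega_2^*$. Then, for suitable parameters, the error reduction after $n$ iterations is at most $e^{-(2+o(1))E_m(n)}$ for DN and $e^{-(4+o(1))E_m(n)}$ for NN, as $\nu^{-1/2}+n\to\infty$.
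\end{theorem}

\begin{proof}
All statements about $\tau_k$, including~\eqref{eq:sum}, involve only $G$. We still have $s_N\le s_i\le s_G$. Let $K_0$ represent $s_G-s_N$ in the inner product $s_1+s_2$. Its $j$-th eigenvalue is at most $1/(2\sinh^2\tau_j)$, and $-K_0\le K\le K_0$. Hence $K=K_0^{1/2}UK_0^{1/2}$ with $\|U\|\le1$. Let $\kappa_j$ be the eigenvalues of $K$ in order of decreasing modulus. By~\eqref{eq:bounds}, $\tau_1$ is bounded away from zero uniformly in $m$. The product of the $n$ largest singular values is submultiplicative (Horn's inequality), so
\[
\prod_{j=1}^n|\kappa_j|\le\prod_{j=1}^n\frac1{2\sinh^2\tau_j}\le C^n\exp\Big(-2\sum_{j=1}^n\tau_j\Big).
\]
Since $s_1/s_2$ lies between $\tanh^2\tau_1$ and its inverse, we also have $|\kappa_1|\le1/\cosh2\tau_1$. Choose $\theta_j=(1+\kappa_j)/2$ for DN and $\theta_j=(1-\kappa_j^2)/4$ for NN. On the modes not removed after $n$ iterations, iteration $j$ contributes a factor of at most $2|\kappa_j|/(1-|\kappa_1|)$, respectively $\kappa_j^2$. We conclude with~\eqref{eq:sum}.
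\end{proof}

\section{Examples}\label{sec:4}

For the unit square cut at $\alpha<\frac12$, we have $G=(0,\alpha)\times(0,1)$. By Jensen's inequality the minimizer in~\eqref{eq:E} is $\pi\sigma x_2$. Hence $E_m'(k)=\alpha\sqrt{\nu^{-1}+\pi^2k^2}$, in agreement with~\eqref{eq:square}. Here $\delta=L=\alpha$, so the square does not distinguish the two notions of distance. Assumption~(A) also covers, for instance, the L-shaped domain $\big((-2,3)\times(0,1)\big)\cup\big((1,3)\times(0,3)\big)$ cut at $x_1=0$.

The square suggests the general exponent $\sqrt{m^2\delta^2+\pi^2L^2k^2}$, which is correct in both limiting regimes. A bent channel shows that it fails between them. In polar coordinates let
\[
\Omega=\{-\Theta<\vartheta<\Theta',\ 1<\varrho<M(|\vartheta|)\},\qquad 0<\Theta<\Theta'<\pi,
\]
where $M>1$ is any Lipschitz function on $[0,\Theta']$, and cut at $\vartheta=0$. Up to reflection, $G$ is the part where $0<\vartheta<\Theta$, and $\delta=\Theta$. For $t>0$ with $\cosh t\le\min M$, put
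\[
\phi=m\vartheta\cosh t,\qquad \psi=m\int_1^{\varrho}\sqrt{\max(s^{-2}\cosh^2t-1,\,0)}\;\d s .
\]
The function $\phi$ is constant on $\Gamma$ and on $\Sigma$, the function $\psi$ is constant on each wall, and their gradients are orthogonal. We have $|\nabla\phi|^2=m^2+|\nabla\psi|^2$ for $\varrho<\cosh t$, while $\nabla\psi=0$ and $|\nabla\phi|\le m$ elsewhere. Up to orientation this is~\eqref{eq:law}, and the argument in~\eqref{eq:sub} gives
\[
E_m'(\sigma)=m\Theta\cosh t\qquad\text{for}\qquad\pi\sigma=m\,(t\cosh t-\sinh t).
\]
In this range the exponent does not depend on the outer wall at all, although $L$ does. For small $k\sqrt\nu$ we find
\[
E_m'(k)=\frac{\delta}{\sqrt\nu}\Big(1+\frac12\big(3\pi k\sqrt\nu\big)^{2/3}+O\big((k\sqrt\nu)^{4/3}\big)\Big),
\]
whereas the correction on the square is quadratic in $k\sqrt\nu$.

In summary, for the planar decompositions of Assumption~(A), one convex function describes the effect of asymmetry on both methods. Its derivative gives the exponent of each mode and of the best coarse correction. Its value gives the exponent of the error when the modes are removed in turn. We have shown that for fixed $\nu$ no sequence of parameters improves the order $n^2$ of this last exponent, but not that its constant is the best possible. Without Assumption~(A) we have proved only the upper bound of Theorem~\ref{thm:general}, and the use of complex analysis restricts the proofs to two dimensions.

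\end{document}
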